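\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\PP}{\mathcal P}
\newcommand{\mustar}{\mu^*}
\newcommand{\uc}{\underline c}

\title{Informational Inertia with Continuous Prices\\and Frequent Repricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Purchases reveal nothing about quality when every consumer stays with her
default seller. Lukyanov and Azova support this silence in a duopoly
equilibrium, with positive probability, in one numerical economy with three
finite price menus and a reset rate at most $1/250$ of the discount rate.
We obtain silence with continuous prices and frequent repricing. Suppose
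comparison is sufficiently costly and a zero price sufficiently lowers the
rival's revenue. If the reset rate is large relative to the discount rate,
a stationary Markov equilibrium reaches permanent silence and constant prices
with probability one, from every initial state and at every consumer arrival
rate. Its strategies use both installed prices as memory. In the original
economy a ratio of 900 suffices, and a ratio of 21 suffices with
history-dependent strategies. Using the authors' computed bounds, we also show
that on their menus and at their slow rates the outcome they construct occurs
in every equilibrium. Intermediate reset rates remain open.
\end{abstract}

\section{Introduction}

When each firm sells only to the consumers who would have come to it anyway,
purchases say nothing about quality. Either firm can end this silence. A deep
enough discount leads some of the rival's customers to compare the products,
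and it may also raise current revenue. Silence lasts only if neither firm
wants to offer such a discount when it next chooses a price. The frequency of
these choices might seem decisive, since a firm that can quickly withdraw a
discount risks little by trying one.

\citet{LA2026a} study this problem in a duopoly with unknown quality, costly
comparison, and Poisson opportunities to reset prices. Their Proposition~2
constructs a stationary Markov equilibrium in which an informative purchase
leads, with positive probability, to permanent silence at unequal prices.
It covers one parameterization, three finite menus, and a reset rate
$\alpha\le0.001$ at discount rate $\rho=0.25$. (Their appendix allows
$\alpha\le0.0025$ on the cent menu.) They leave open both continuous prices
and materially faster repricing.

Our first result treats these two questions together. Under two conditions on
the consumer primitives, and for $\alpha/\rho$ above an explicit threshold, we
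construct a stationary Markov equilibrium on a continuous price interval.
From every initial state the market reaches exact silence and constant prices
in finite expected time. The threshold does not depend on the arrival rate,
so a price may stay in place for arbitrarily many purchases. In the economy of
Lukyanov and Azova, $\alpha\ge900\rho$ suffices, and their route from an
informative purchase to silent unequal prices is preserved. Strategies are
specified at every state, and the proof uses no computer verification.

Our second result lowers the threshold by letting strategies depend on
history. In the same economy, $\alpha\ge21\rho$ supports a pure equilibrium
with continuous prices that settle at buyers' reservation values. At a
discount rate of five percent a year, the two thresholds correspond to 45
resets and about one reset a year. The ratio $1/250$ corresponds to one reset
in 5,000 years.

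Our third result returns to the three original menus and $\alpha\le0.001$.
We sharpen the ceiling on continuation profits and combine it with the
deviation bounds computed by Lukyanov and Azova. Their reset targets turn out
to be used in every equilibrium, whether Markov or not.

In a later version of their paper, \citet{LA2026b} allow unrestricted prices
in a different market with two successive buyers. That analysis concerns the
opening price and does not address absorption. \citet{AKS2022} characterize
asymptotic learning in a duopoly where signals are free and both firms
reprice before each buyer. Learning stops there when one firm prices the
other out of the market. Here both firms continue to sell, and learning can
stop at beliefs close to one half.

Our methods come from repeated games. Price wars that end through randomized
relenting are central to \citet{MT1988}, and our second result uses
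punishments followed by a return to cooperation, as in \citet{FM1986} and
\citet{Abreu1988}. The stationary construction borrows two further ideas. Each
player randomizes so as to keep the other indifferent
\citep{Piccione2002,EV2002}, and small differences between actions store
information about the past \citep{BCS2009}. The additional difficulty here is
that resets are asynchronous while a price war irreversibly moves the public
belief. The folk theorem of \citet{Dutta1995} does not apply, because the
state space is infinite and long-run payoffs depend on the initial belief.
We make promised payoffs affine in the belief wherever purchases can be
informative, and repay a punishing firm only in silent states.

Section~\ref{sec:model} describes the environment.
Sections~\ref{sec:markov}--\ref{sec:slow} present the three results, and
Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

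\section{Environment}\label{sec:model}

\subsection{Consumers and public information}

We use the model of \citet{LA2026a} with general parameter values. Firms $A$
and $B$ have zero costs and no private information. One product is worth
$v_H$ and the other $v_L$, where $0<v_L<v_H$ and $\Delta=v_H-v_L$. The ranking
is fixed, and $\mu$ is the public probability that $A$ is better. Expected
values are $R_A=v_L+\Delta\mu$ and $R_B=v_H-\Delta\mu$. Throughout, $j$ is the
rival of $i$.

Short-lived consumers with unit demand arrive at Poisson rate $\lambda>0$.
Each has a default firm, equally likely to be $A$ or $B$, and a switching cost
$K\ge0$. These are private, and independent of each other, across consumers,
and of quality. A consumer sees both prices. She may buy her default, exit
with payoff zero, or pay $C$ to compare. Comparing gives access to the rival
and a conditionally independent binary signal that favors the better product
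with probability $q\in(1/2,1)$. She may then buy either product or exit, and
bears $K$ if she buys from the rival. She compares only when this is strictly
better, and breaks other ties in favor of buying and of her default.

Prices, event times, and purchase outcomes are public. The belief follows
Bayes' rule and is a martingale under any pricing strategies. A state
$(\mu,p_A,p_B)$ is \emph{silent} if the distribution of the purchase outcome
does not depend on quality. Let $u_i(\mu,p_i,p_j)$ be firm $i$'s expected
revenue per arrival.

Write $s_i=R_i-p_i$ for the expected surplus from product $i$, write $\pi_i$
for the probability that the signal favors $i$, and put
\[
 m=(2q-1)\Delta\mu(1-\mu),\qquad
 \tau_i=\min\Bigl\{C,\frac{C-2m}{\pi_i}\Bigr\}.
\]
A state is \emph{quiet} if $0\le s_i\le\tau_i$ for both firms.

\subsection{Prices and equilibrium}

Each firm may reset its price within a set $\PP$ at the rings of an
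independent Poisson clock of rate $\alpha$. Its payoff is expected revenue
discounted at rate $\rho>0$ and multiplied by $\rho/\lambda$, so that constant
revenue $u$ per arrival is worth $u$. The expected discount factor until a
given firm's next reset is
\[
 r=\frac{\alpha}{\alpha+\rho}.
\]
An \emph{equilibrium} is a pair of public-history strategies that are optimal
at every reset after every history, with consumers behaving as above. As in
\citet{LA2026a}, it is \emph{stationary Markov} if the distribution of the
reset price depends only on $(\mu,p_A,p_B)$. Deviations may always depend on
the entire history.

\subsection{Two conditions and the central economy}

The first condition is that comparison is sufficiently costly:
\begin{equation}
 C>\chi:=\frac{(2q-1)\Delta}{(\sqrt q+\sqrt{1-q})^2}.
 \label{eq:cost}
\end{equation}
Since $\chi\ge(2q-1)\Delta/2\ge2m$, it implies
\[
 \tau_i\ge\tau:=\min\Bigl\{C,\frac{C-(2q-1)\Delta/2}{q}\Bigr\}>0.
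\]
It also implies that quiet states are silent. The second condition is that,
for some $b<1$, all beliefs, and all nonnegative prices,
\begin{equation}
 u_i(\mu,p_i,p_j)\le bR_i,\qquad u_i(\mu,p_i,0)\le bR_i/2.
 \label{eq:b}
\end{equation}
The substantive part is the second inequality. Against a zero price, a firm
earns uniformly less than it would by charging all its default customers
their reservation value.

The \emph{central economy} has the consumer primitives of \citet{LA2026a}:
$v_L=0.5$, $v_H=1.5$, $q=0.75$, $C=0.3$, and exponential $K$ with mean $0.14$.
Appendix~\ref{app:consumer} shows that it satisfies both conditions, with
$\tau=1/15$ and $b=13/15$. The conditions also hold whenever $\chi<C<v_L$ and
$\Delta<v_L$, for every switching-cost law with zero in its support.

In the central economy, start from $(1/2,0.79,0.99)$. The \emph{entry event}
is that the first consumer arrives before any reset and buys $B$. Only
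default-$B$ consumers with $K<0.1$ compare at this state, and they follow
their signals. With $a=1-e^{-5/7}$, the event has probability
$(1/2-a/4)\lambda/(\lambda+2\alpha)$ and leads to the belief
\[
 \mustar=\frac{1/4-3a/16}{1/2-a/4}=0.414326\ldots
\]
found by Lukyanov and Azova. At this belief
$R_A-0.79<0.1244<0.1254<\tau_A$ and $R_B-0.99<0.0957<0.1056<\tau_B$.
Every price pair in $[0.79,R_A]\times[0.99,R_B]$ is therefore quiet at
$\mustar$.

\section{A stationary equilibrium with continuous prices}\label{sec:markov}

\subsection{Silence from every initial state}

\begin{proposition}\label{prop:markov}
Maintain \eqref{eq:cost} and \eqref{eq:b}, and let $\PP=[0,\bar p]$ with
$\bar p>v_H$. Fix $\phi\in(b,1)$ with $(1-\phi)\Delta<\tau$ and
$(1-\phi)v_H\le C$. Suppose that
\begin{equation}
 r^2-\phi\ge(1-\phi)\sqrt{\frac{b}{\phi r}}.
 \label{eq:rate}
\end{equation}
For every $\lambda>0$ there is a stationary Markov equilibrium with the
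following property. From every initial state, after a random time $T$ with
finite mean, the belief and both prices are constant, every consumer buys her
default without comparing, and $\phi R_i(\mu_T)\le p_i\le R_i(\mu_T)$ for both
firms.

In the central economy the hypotheses hold with $\phi=0.94$ whenever
$\alpha\ge900\rho$. The equilibrium can then be chosen so that, on the entry
event, all later purchases are uninformative and the final prices satisfy
$p_B-p_A>0.1$.
\end{proposition}

Because $b<\phi$, condition \eqref{eq:rate} holds for all large $\alpha/\rho$.
Thus any positive reset rate is covered when firms are patient enough, and
final prices can be brought arbitrarily close to reservation values. For the
central economy at $r=900/901$, the left side of \eqref{eq:rate} exceeds
$0.0577$ and the right side is below $0.0577$. Raising $r$ preserves the
inequality.

\subsection{Why a cut is punished}

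At each belief there is a focal price pair at which nobody compares. A firm
whose rival has left that pair resets to zero. By \eqref{eq:b} this hurts the
deviator whatever consumers go on to learn. It also earns the punisher
nothing, so the punisher must be repaid. The deviator does so by withdrawing,
that is, by posting a price above $v_H$. The punisher can then charge more
than its focal price for a while. With one product priced out, purchases are
silent and the belief stays fixed throughout the repayment.

A stationary strategy has no separate record of how much remains to be repaid,
so the installed prices keep the count. Each price carries a \emph{promise},
which is the rival's value at a reset as a fraction of $R_i/2$. For prices at
which purchases can be informative, this fraction does not depend on the
belief. Promised values are then affine in the belief, and learning leaves
their expectation unchanged. This is why $\lambda$ is absent from
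\eqref{eq:rate}.

Either firm could try to falsify the count, one by skipping ahead and the
other by stalling. Such moves restart the repayment or risk a new price war.
The probabilities are set so that each firm is indifferent among all the
responses it may be asked to make. Appendix~\ref{app:markov} gives the
strategies and checks every price.

\subsection{The extent of the claim}

A firm's own outgoing price does not affect its continuation problem, and our
strategies use it to break ties. They are therefore Markov in the sense of
\citet{LA2026a}, but not in the narrower payoff-relevant sense of
\citet{MT1988}. The results of \citet{BMM2013} suggest that such tie-breaking
would not survive private payoff shocks. The construction also uses the
continuum of prices, so it makes no claim about finite menus. Finally, the cut
is deterred by retaliation. In the slow equilibrium of Lukyanov and Azova it
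is deterred by what consumers learn.

\section{Reservation prices at moderate reset rates}\label{sec:pure}

When strategies can depend on history, a firm that fails to punish can itself
be punished. Exact repayment becomes unnecessary, and the threshold falls.
Let $\PP$ be a compact set of nonnegative prices containing zero and a price
above $v_H$. Let $P_i(\mu)$ be its largest element not exceeding $R_i(\mu)$,
and suppose $R_i(\mu)-P_i(\mu)\le d$ at all beliefs.

\begin{proposition}\label{prop:pure}
Maintain \eqref{eq:cost} and \eqref{eq:b}. Suppose $d\le\tau$ and
\begin{equation}
 (1-r)b\le r^3(1-d/v_L-r).
 \label{eq:purerate}
\end{equation}
For every $\lambda>0$ there is an equilibrium in pure, history-dependent
strategies in which, from every initial state, the market reaches a permanent
silent state $(\mu,P_A(\mu),P_B(\mu))$ in finite expected time. If the first
reset occurs at a quiet state, all later purchases are uninformative.
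\end{proposition}

With continuous prices, $d=0$ and \eqref{eq:purerate} reads $r^3\ge b$. In the
central economy this holds for $\alpha\ge21\rho$, since $(21/22)^3>13/15$.
The entry event then leads to prices $(R_A(\mustar),R_B(\mustar))$, whose gap
is $0.1713\ldots$. Whenever $r^3>b$, the proposition also covers all
sufficiently fine finite menus. Appendix~\ref{app:pure} contains the proof.

\section{Every equilibrium under slow repricing}\label{sec:slow}

Now take the menus $\PP_d=\{0,d,2d,\ldots,1.5\}\cup\{2\}$ with
$d\in\{0.01,0.005,0.001\}$. Write $P_i=P_i(\mustar)$, so that $(P_A,P_B)$ is
$(0.91,1.08)$, $(0.91,1.085)$, or $(0.914,1.085)$, respectively. Let
\[
 \mathcal C_d=\{\mustar\}\times(\PP_d\cap[0.79,P_A])
 \times(\PP_d\cap[0.99,P_B]).
\]
Proposition~2 of \citet{LA2026a} shows that, under the hypotheses below, some
stationary Markov equilibrium uses these targets throughout $\mathcal C_d$.

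\begin{proposition}\label{prop:slow}
Take the central economy with $\lambda=1$, $\rho=0.25$, $0<\alpha\le0.001$,
and one of the three menus $\PP_d$. In every equilibrium, after every history,
a firm $i$ that resets at a state in $\mathcal C_d$ chooses $P_i$. Hence in
every equilibrium the entry event leads to permanent silence and, almost
surely, to prices $(P_A,P_B)$.
\end{proposition}

Lukyanov and Azova bound a deviator's value after the next reset by $R_i$. We
lower this ceiling to $20R_i/27$. Leaving $\mathcal C_d$ is then worse than
choosing the target even if the target were to earn nothing after the rival's
next reset. The proof, in Appendix~\ref{app:slow}, imports their
computer-assisted deviation bounds, which we have not recomputed. The first
two propositions do not use those bounds.

\section{Conclusion}\label{sec:conclusion}

Informational inertia is compatible with continuous prices and frequent
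repricing. Under our two conditions, firms that reprice often relative to
their discount rate can stop learning with probability one in a stationary
equilibrium. At the slow rates and on the menus studied earlier, silence after
entry does not depend on equilibrium selection.

These results do not cover all reset rates. In the central economy with
$\lambda=1$ and $\rho=0.25$, they say nothing about $0.001<\alpha<5.25$, and
our stationary construction begins at $\alpha=225$. Continuous prices under
slow repricing also remain open. Progress at intermediate rates is likely to
require the losses from learning and from retaliation to be counted together.

\appendix
\numberwithin{equation}{section}
\numberwithin{table}{section}

\section{Consumer choice and revenue bounds}\label{app:consumer}

\subsection{Who compares}

The signal favoring $i$ raises the expected value of product $i$ by $m/\pi_i$
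and lowers that of $j$ by the same amount. Suppose no purchase has positive
payoff after this signal. After the other signal, each purchase pays at most
$m/\pi_i+m/\pi_j=m/(\pi_i\pi_j)$. The gross payoff from comparing is then at
most $m/\pi_i$. If $z$ is the probability that $i$ is better, Cauchy--Schwarz
gives
\[
 \frac m{\pi_i}=\frac{(2q-1)\Delta}{q/(1-z)+(1-q)/z}\le\chi<C
\]
for $0<z<1$, and $m=0$ otherwise. A consumer who compares therefore buys after
both signals. This observation is due to \citet[Appendix A]{LA2026a}.

It cannot pay to compare and then always buy the default. So a default-$j$
consumer who compares either always buys $i$, for a payoff $s_i-K-C$, or
follows her signal, for a payoff $\pi_i(s_i-K)+\pi_js_j+2m-C$. Without
comparing she gets $\max\{s_j,0\}$. Hence she compares only if
\begin{equation}
 K<s_i-\max\{s_j,0\}-\tau_i.
 \label{eq:compare}
\end{equation}
We use two consequences repeatedly.
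\begin{enumerate}
\item[(S1)] If $s_i\ge0$ and $s_i-s_j\le\tau_i$ for both firms, everyone buys
her default. The state is silent and $u_i=p_i/2$. This includes quiet states.
\item[(S2)] If $p_j>v_H$, nobody buys $j$, so nobody follows a signal and the
state is silent. If also $0\le s_i\le C$, nobody compares and $u_i=p_i/2$.
\end{enumerate}
Finally, a buyer never pays more than her conditional expected value, and
types are independent of quality. A set of types of mass $w$ therefore pays
firm $i$ at most $wR_i$ in expectation. Call this the participation bound.

\subsection{The central economy}

Here $\chi=2-\sqrt3<0.3$ and $\tau=1/15$. Write $R=R_i$, $p=p_i$, and $s=s_i$.
We first show that, at all beliefs and prices,
\begin{equation}
 u_i\le\tfrac{20}{27}R.
 \label{eq:ceiling}
\end{equation}
If $s\le1/15$, only default-$i$ consumers buy $i$, and $u_i\le R/2$. Otherwise
\eqref{eq:compare} gives $2u_i\le(R-s)(2-e^{-(s-1/15)/0.14})$. The tangent at
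$x=\log4$ shows that $e^{-x}\ge0.59-x/4$, so the last factor is at most
$1.3+1.8s$. Since $R\le1.5$,
\[
 \frac{2u_i}{R}\le\Bigl(1-\frac{s}{1.5}\Bigr)(1.3+1.8s)
 =\frac65\Bigl(\frac32-s\Bigr)\Bigl(\frac{13}{18}+s\Bigr)
 \le\frac65\Bigl(\frac{10}{9}\Bigr)^2=\frac{40}{27}.
\]
This proves \eqref{eq:ceiling}, and hence the first part of \eqref{eq:b} for
$b=13/15$.

Now let $p_j=0$ and $g=R_i-R_j$. For any primitives satisfying
\eqref{eq:cost}, a default-$j$ consumer buys $i$ only if $K<g-\tau_i-p$.
A default-$i$ consumer buys $i$ only if
\begin{equation}
 K\ge p-y,\qquad y=\max\{g+C,\ g+2m/\pi_i\}.
 \label{eq:retain}
\end{equation}
The first term applies if she does not compare, since staying must be at least
as good as comparing and always switching. The second applies if she compares,
since she must weakly prefer $i$ after the signal favoring it.

In the central economy $g=2R-2$, $\pi_i=R/2$, and $g+2m/\pi_i=2-1.5/R$. Using
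$R\le1.5$ and the arithmetic--geometric mean inequality,
\[
 y=\max\{2R-1.7,\ 2-1.5/R\}\le bR,\qquad
 g-\tau_i=\max\{2R-2.3,\ 2-2.1/R\}\le R/2.
\]
If $p\ge g-\tau_i$, then
$u_i\le(p/2)\min\{1,e^{-(p-bR)/0.14}\}\le bR/2$, because $bR>0.14$. If
$p\le bR/2$, then $u_i\le p\le bR/2$. In the remaining case
$bR/2<p<g-\tau_i\le R/2$, so $g-\tau_i-p<(1-b)R/2\le0.1$. The probability of a
sale is at most $(1+0.1/0.14)/2=6/7<b$, and again $u_i\le bR/2$.

\subsection{Other switching-cost laws}

Suppose $\chi<C<v_L$, $\Delta<v_L$, and zero is in the support of $K$. By
\eqref{eq:compare} and the participation bound, $u_i\le\max\{R/2,R-\tau\}$.
Now let $p_j=0$ and $\epsilon=\frac12\min\{v_L-C,v_L-\Delta\}$. Since
$g+2m/\pi_i\le\Delta$, we have $y\le R-2\epsilon$. A price $p\le g$ earns at
most $g\le(\Delta/v_H)R$, where $\Delta/v_H<1/2$. A price $p>g$ attracts no
default-$j$ consumer. It earns at most $(R-\epsilon)/2$ if $p\le R-\epsilon$.
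Otherwise it earns at most $\Pp(K\ge\epsilon)R/2$, by \eqref{eq:retain} and
the participation bound. Since $R\le v_H$, these bounds give \eqref{eq:b} for
some $b<1$.

\section{The stationary construction}\label{app:markov}

\subsection{Units and constants}

In this appendix and the next, firm $i$'s revenues and values are measured in
units of $R_i(\mu)/2$ at the current belief. Write $\hat u=2u_i/R_i$. Then
$\hat u\le2b$ always, and $\hat u\le b$ against a zero price. A payoff that is
constant in these units is affine in $\mu$, so learning does not change its
expectation.

Let $N$ be the largest integer with $\phi r^{2N+1}\ge b$. Condition
\eqref{eq:rate} gives $\sqrt{b/(\phi r)}\le(r^2-\phi)/(1-\phi)\le r^2$, so
$N\ge2$. Maximality gives $r^{N+1}<\sqrt{b/(\phi r)}$, and \eqref{eq:rate}
then yields $r^2[1-(1-\phi)r^{N-1}]>\phi$. We can therefore choose
$\phi<\bar\phi<\eta<1$, with $\bar\phi$ near $\phi$ and $\eta$ near one, so
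that
\begin{gather}
 r^2[\eta-(\eta-\phi)r^{N-1}]\ge\bar\phi,\qquad
 1-(1-\bar\phi)r^{N-1}\le\eta,\label{eq:constants}\\
 (1-\phi)v_H-(1-\bar\phi)v_L\le\tau.\label{eq:focalsilent}
\end{gather}
Put $f_k=\phi r^{2k}$ and $\uc=rf_N$. Then $\uc\ge b$, and
\begin{equation}
 (1-r)2b+r\uc\le(2-r)\uc\le\uc/r=f_N.
 \label{eq:key}
\end{equation}

\subsection{Prices and promises}

Fix distinct \emph{withdrawal prices} $O_1,\ldots,O_N$ in $(v_H,\bar p]$. Call
every other positive price \emph{ordinary}. On positive prices let $c$ be a
triangle wave that rises linearly from $f_N$ to $\bar\phi$ and falls linearly
back, with period at most $\frac14v_L\min\{\bar\phi-\phi,1-\eta\}$. Set
$c(0)=\uc$.

Fix a belief. Each of the intervals $[\phi R_i,\bar\phi R_i]$ and
$[\eta R_i,R_i]$ contains at least three complete rising branches of $c$. In
each interval select the lowest such branch containing neither $0.79$ nor
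$0.99$. This exclusion is used only in Appendix~\ref{app:entry}.

Let $\psi_i$ be the inverse of $c$ on the branch in $[\phi R_i,\bar\phi R_i]$.
The affine function $\psi_i/R_i$ maps $[f_N,\bar\phi]$ into the shorter
interval $[\phi,\bar\phi]$. Thus
$(x_A,x_B)\mapsto(\psi_A(x_B)/R_A,\psi_B(x_A)/R_B)$ is a contraction of
$[\phi,\bar\phi]^2$. Its fixed point defines \emph{focal prices} with
\[
 F_i=x_iR_i,\qquad c(F_j)=x_i.
\]
By \eqref{eq:focalsilent} and (S1), the focal pair is silent and gives firm
$i$ revenue $\hat u=x_i$.

For $k=1,\ldots,N$, let $H_{ik}$ be the price on the branch in
$[\eta R_i,R_i]$ with $c(H_{ik})=f_k$, and put $h_{ik}=H_{ik}/R_i$. The prices
$F_i,H_{i1},\ldots,H_{iN}$ are distinct and ordinary. By (S2) and
$(1-\phi)v_H\le C$, against a withdrawal price they earn
$x_i,h_{i1},\ldots,h_{iN}$. Define
\[
 \ell_{i1}=x_i,\qquad \ell_{i,k+1}=(1-r)h_{ik}+r\ell_{ik}\quad(1\le k\le N).
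\]
Induction gives
$\eta-(\eta-\phi)r^{k-1}\le\ell_{ik}\le1-(1-\bar\phi)r^{k-1}$. By
\eqref{eq:constants}, $\ell_{ik}\le\eta\le h_{ik}$ for $k\le N$, and so
\begin{equation}
 \phi\le\ell_{i1}\le\cdots\le\ell_{i,N+1}\le1,\qquad r^2\ell_{iN}\ge\bar\phi.
 \label{eq:ladder}
\end{equation}
Firm $i$'s promised value at a reset is
\[
 U(p_j)=
 \begin{cases}
 c(p_j),&p_j\text{ zero or ordinary},\\
 \ell_{ik},&p_j=O_k.
 \end{cases}
\]
The quantities $F_i,x_i,H_{ik},h_{ik},\ell_{ik}$ depend on the current belief.
The function $c$ and the prices $O_k$ do not.

\subsection{Strategies}

Let $Z_{in}$ be the value to $i$ of holding the price $H_{in}$ against a zero
price until its own next reset, and then receiving $\uc$. Whatever is learned
meanwhile, $0\le Z_{in}\le(1-r)b+r\uc\le\uc$. For $p_j$ zero or ordinary, and
for $n,k\in\{1,\ldots,N\}$ with $k\le n+1$, define probabilities by
\begin{align}
 c(p_j)&=r\{\xi_i(p_j)\,r\ell_{iN}+(1-\xi_i(p_j))\uc\},\label{eq:xi}\\
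 \ell_{ik}&=(1-r)h_{in}+r\{\zeta_{ink}\ell_{in}+(1-\zeta_{ink})Z_{in}\},
 \label{eq:zeta}\\
 \phi&=\gamma_ix_i+(1-\gamma_i)f_N.\label{eq:gamma}
\end{align}
At probability one the right sides equal $r^2\ell_{iN}$, $\ell_{i,n+1}$, and
$x_i$. By \eqref{eq:ladder} these are at least the left sides. At probability
zero they are at most $r\uc$, $f_N$, and $f_N$, where the second bound uses
$h_{in}\le2b$ and \eqref{eq:key}. Each right side is affine in its probability
with slope at most one. Each equation therefore has a unique solution, and it
lies in $[\epsilon_0,1]$, where $\epsilon_0=\min\{(1-r)\uc,\phi-f_N\}>0$.

Table~\ref{tab:strategy} gives the strategy of either firm $j$. Every object
in it is a Borel function of the state.

\begin{table}[htbp]
\centering\small
\caption{Firm $j$'s reset rule at the current belief}\label{tab:strategy}
\begin{tabular}{@{}llll@{}}
\toprule
Row & Rival's price $p_i$ & Own price $p_j$ & New price\\\midrule
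1 & $0$ & zero or ordinary & $O_N$ with probability $\xi_i(p_j)$, else $0$\\
2 & $0$ & $O_N$ & $O_N$\\
3 & $H_{in}$ & $O_k$, $k\le n+1$ & $O_n$ with probability $\zeta_{ink}$, else $0$\\
4 & $F_i$ & $O_1$ or $F_j$ & $F_j$\\
5 & $O_k$, $k\ge2$ & $H_{jk}$ or $H_{j,k-1}$ & $H_{j,k-1}$\\
6 & $O_1$ & $H_{j1}$ & $F_j$ with probability $\gamma_i$, else $H_{jN}$\\
7 & $O_1$ & $F_j$ & $F_j$\\
8 & $O_k$ & not covered by rows 5--7 & $H_{jN}$\\
9 & \multicolumn{2}{l}{all other pairs} & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Reset incentives}

Let $j$ follow the table. Let $V(\mu,p,p_j)$ be the value to $i$ of holding a
fixed price $p$ until its own next reset and then receiving $U$. Conditioning
on the next event gives
\begin{equation}
 (1+r)V=(1-r)\hat u+rU(p_j)+r\,\E V(\mu,p,\tilde p_j)
 +\frac{\lambda}{\alpha+\rho}\,\mathcal LV.
 \label{eq:bellman}
\end{equation}
Here $\tilde p_j$ is drawn from the table, and
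$\mathcal LV=\E[R_i(\mu')V(\mu',p,p_j)]/R_i(\mu)-V$, where $\mu'$ is the belief
after one arrival. The last term vanishes at silent states. It also vanishes
whenever $V(\cdot,p,p_j)$ is constant.

After the term $-V$ in $\mathcal LV$ is moved to the left, \eqref{eq:bellman}
defines a monotone contraction on bounded functions, with modulus
$(\alpha+\lambda)/(\rho+2\alpha+\lambda)$. Consider any set of states closed
under arrivals and $j$'s resets. On it, a bounded solution equals $V$, and a
bounded function satisfying \eqref{eq:bellman} with ``$\ge$'' is an upper bound
for $V$. We now show that $V\le U$ everywhere, and record the cases of
equality. We suppress the belief in the notation.

\paragraph{Step 1: $p$ is ordinary and $p_j$ is zero or ordinary.}
Firm $j$ resets to zero, except at the focal pair, where it stays. This set of
states is closed. The function $c(p_j)$ is an upper bound on it provided that
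\begin{equation}
 c(p_j)\ge(1-r)\hat u+r\,c(\tilde p_j).
 \label{eq:super}
\end{equation}
For $p_j=0$ this follows from $\hat u\le b\le\uc$. For ordinary $p_j$ away from
the focal pair it follows from \eqref{eq:key} and $c(p_j)\ge f_N$. At the focal
pair both sides equal $x_i$, and that state is itself closed. Hence $V\le U$
and $V(F_i,F_j)=U(F_j)$. Since $j$ never leaves zero against an ordinary
price, we also have $V(H_{in},0)=Z_{in}$.

\paragraph{Step 2: $p$ is ordinary and $p_j=O_k$.}
The state is silent. If row~9 applies, Step~1 and \eqref{eq:key} give
$(1+r)V\le f_N+r\ell_{ik}$, so $V\le\ell_{ik}$. If row~4 applies,
\eqref{eq:bellman} gives $V(F_i,O_1)=x_i=\ell_{i1}$. If row~3 applies,
\[
 (1+r)V(H_{in},O_k)=(1-r)h_{in}+r\ell_{ik}
 +r\{\zeta_{ink}V(H_{in},O_n)+(1-\zeta_{ink})Z_{in}\}.
\]
For $k=n$, equation \eqref{eq:zeta} shows that the unique solution is
$V(H_{in},O_n)=\ell_{in}$. Substituting this value gives
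$V(H_{in},O_k)=\ell_{ik}$ for every $k\le n+1$.

\paragraph{Step 3: $p=0$.}
Revenue is zero. Row~2 gives $V(0,O_N)=r\ell_{iN}$. Given this value,
\eqref{eq:xi} says that $c(p_j)$ solves \eqref{eq:bellman} at all states with
$p_j$ zero or ordinary. Thus $V(0,p_j)=U(p_j)$ at those states. For $k<N$,
row~9 gives $(1+r)V(0,O_k)=r\ell_{ik}+r\uc$, so $V(0,O_k)\le\ell_{ik}$.

\paragraph{Step 4: $p=O_k$.}
Revenue is zero and the state is silent. Wherever $j$ keeps its price,
$V=rU$. This gives $V(O_k,H_{j,k-1})=rf_{k-1}$ for $k\ge2$,
$V(O_1,F_j)=rx_i$, and $V(O_k,H_{jN})=rf_N$ for $k<N$. By row~5, or by row~6
and \eqref{eq:gamma} when $k=1$,
\[
 (1+r)V(O_k,H_{jk})=rf_k+r^2f_{k-1}=(1+r)f_k.
\]
So $V(O_k,H_{jk})=U(H_{jk})$. At every remaining $p_j$, row~8 gives
\[
 (1+r)V(O_k,p_j)=rU(p_j)+rV(O_k,H_{jN})\le rU(p_j)+\uc\le(1+r)U(p_j),
\]
with equality throughout when $k=N$ and $p_j=0$.

\medskip
The four steps cover all prices. They show that $V=U$ for the following
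choices of $i$:
\begin{itemize}
\item $0$, against a zero or ordinary price;
\item $O_N$ against $0$, $O_n$ against $H_{jn}$, and $F_i$ against $F_j$;
\item $H_{in}$ against $O_k$ when $k\le n+1$, and $F_i$ against $O_1$.
\end{itemize}
Every choice prescribed by Table~\ref{tab:strategy}, with the firms' roles
exchanged, is on this list.

Take any strategy of $i$ and apply $V\le U$ at $n$ successive own resets. The
payoff from these $n$ price spells plus the discounted terminal promise is at
most the initial $U$, with equality under the prescribed strategy. Promises
are bounded and the expected terminal discount factor is $r^n$. Letting
$n\to\infty$ proves that the prescribed strategy is optimal at every state.

\subsection{Absorption}

From any state, some sequence of at most $2N+4$ resets leads to the focal
pair. If both prices are ordinary and the pair is not focal, row~9 produces a
zero price. If one price is zero and neither is a withdrawal price, row~1
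produces $O_N$. If one price is $O_k$, rows 5--8 bring the other firm either to
its price $H_n$ with $n\ge k-1$, or to its focal price with $k=1$. Alternating
rows 3 and 5, and finishing with rows 6 and 4, then takes at most $2N+1$
resets.

Each step occurs at the next event with probability at least
$\epsilon_0\alpha/(\lambda+2\alpha)$, uniformly in the state. The number of
events before the focal pair is reached therefore has a geometric tail, and
the time has finite mean. The focal pair is silent and both firms keep it.
This proves the first part of Proposition~\ref{prop:markov}.

\subsection{The entry event}\label{app:entry}

In the central economy with $\phi=0.94$, let $(p_A^0,p_B^0)=(0.79,0.99)$.
Redefine $c$ at these two prices by $c(p_j^0)=x_i(\mustar)$, and use the new
values in \eqref{eq:xi}. They lie in $[f_N,\bar\phi]$, and no selected branch
is affected. At belief $\mustar$, let each firm reset to its focal price at all
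four pairs in $\{p_A^0,F_A\}\times\{p_B^0,F_B\}$.

Since $p_i^0<0.94R_i(\mustar)\le F_i$, these states are quiet. The new reset
rule affects only Step~1. There, \eqref{eq:super} becomes
$x_i\ge(1-r)p_i/R_i+rx_i$. This holds at all four states, with equality on the
closed set where $p_i=F_i$. Hence $F_i$ is optimal against $p_j^0$, and the
modified profile is an equilibrium. After entry the state stays among these
four pairs, and it becomes focal once each firm has reset. Finally,
$F_B-F_A\ge0.94R_B(\mustar)-R_A(\mustar)>0.1$. This completes the proof of
Proposition~\ref{prop:markov}.

\section{The history-dependent construction}\label{app:pure}

Fix $O\in\PP$ above $v_H$ and put $\omega=1-d/v_L$, so that
$P_i/R_i\in[\omega,1]$. Play moves through the phases in
Table~\ref{tab:phases}, where $j$ is the firm being punished. A firm that
deviates starts its own $D$ phase, except that a deviation by $j$ in $W_j$ or
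$S_j^2$ leads to $W_j$. The phase at the first reset is Peace if the state is
then quiet, and $D_A$ otherwise.

\begin{table}[htbp]
\centering\small
\caption{Prescribed price and next phase}\label{tab:phases}
\begin{tabular}{@{}lll@{}}
\toprule
Phase & Reset by $i$ & Reset by $j$\\\midrule
$D_j$ & $0$, then $W_j$ & $O$, then $S_j^1$\\
$W_j$ & $0$, then $W_j$ & $O$, then $S_j^2$\\
$S_j^2$ & $P_i(\mu)$, then $S_j^1$ & $O$, then $S_j^2$\\
$S_j^1$ & $P_i(\mu)$, then Peace & $O$, then $S_j^1$\\
Peace & $P_i(\mu)$, then Peace & $P_j(\mu)$, then Peace\\
\bottomrule
\end{tabular}
\end{table}

In $W_j$ and $S_j^2$ we always have $p_i=0$. By (S1), (S2), and $d\le\tau\le C$,
the $S$ phases and Peace are silent, and a firm that has installed $P_i(\mu)$
there earns $P_i/R_i$ forever. Counting the resets until it does so gives its
value from complying at a reset. For $j$ this value lies in
$[\omega r^3,r^3]$ in $W_j$ and $S_j^2$, and in $[\omega r^2,r^2]$ in $D_j$ and
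$S_j^1$. In every other case it is at least $\omega r^2$. For $i$ in $D_j$ and
$W_j$, where the belief may move, this uses the martingale property.

Consider a single deviation followed by compliance. If it leads to the
deviator's $W$ phase, it is worth at most $(1-r)b+r\cdot r^3\le\omega r^3$, by
\eqref{eq:purerate}. The same bound holds for the punished firm at any state
of that phase. If the deviation leads to its $D$ phase, conditioning on the
next reset shows that its value $V$ satisfies
\[
 (1+r)V\le(1-r)2b+r\cdot r^2+r\cdot\omega r^3
 \le2r^3(\omega-r)+r^3+\omega r^4.
\]
Condition \eqref{eq:purerate} implies $r^3\ge b$, and $b\ge1/2$ because revenue
$R_i/2$ is attained at a quiet state. Hence $1-r-r^2<0$, and
\[
 (1+r)(\omega r^2-V)\ge r^2\{\omega(1-r-r^2)+2r^2-r\}\ge r^2(1-r)^2\ge0.
\]
No single deviation is profitable. Since payoffs are bounded and discounted,
the profile is an equilibrium. Under compliance, a bounded number of
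exponential waits leads to Peace with both prices $P_i(\mu)$ installed. This
proves Proposition~\ref{prop:pure}.

\section{Reset choices in every equilibrium}\label{app:slow}

\subsection{The imported bound}

Hold a price pair fixed from belief $\mustar$, and let $e(t)$ be firm $i$'s
expected revenue per arrival at time $t$. Write $R=R_i(\mustar)$ and
$\Pi(\nu)=(\rho+\nu)\int_0^\infty e^{-(\rho+\nu)t}e(t)\,dt$.
\citet[Appendix C]{LA2026a} establish the following for the central economy
with $\lambda=1$ and $\rho=0.25$. On each of the three menus, for each firm,
each rival price in $\mathcal C_d$, and each own menu price below its range in
$\mathcal C_d$,
\begin{equation}
 \frac{0.25\,\Pi(0.002)+0.002R}{0.252}<\frac{P_i}{2}.
 \label{eq:import}
\end{equation}
An own menu price above $P_i$ exceeds $R$. By \eqref{eq:compare}, nobody then
compares, so the belief stays fixed and $\Pi=0$. Thus \eqref{eq:import} holds
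for every own price that leaves $\mathcal C_d$.

\subsection{Eliminating all other prices}

Fix an equilibrium and a history at which $i$ resets in $\mathcal C_d$. Put
$\kappa=20/27$. By \eqref{eq:ceiling} and the martingale property, no
continuation from a belief $\mu$ gives $i$ more than $\kappa R_i(\mu)$. The
next reset by either firm arrives at rate $\nu=2\alpha$. A price that leaves
$\mathcal C_d$ is therefore worth at most
\[
 \frac{\rho\Pi(\nu)+\nu\kappa R}{\rho+\nu}
 =\kappa R-\rho\int_0^\infty e^{-(\rho+\nu)t}\{\kappa R-e(t)\}\,dt.
\]
The integrand is nonnegative, so this bound is nondecreasing in $\nu$.
Evaluating it at $\nu=0.002$ and using \eqref{eq:import}, it is less than
\[
 \frac{P_i}{2}-\frac{(1-\kappa)R}{126}\le\frac{P_i}{2}-\frac{P_i}{486}.
\]
By always resetting to $P_i$, the firm instead earns $P_i/2$ until the rival's
first reset and a nonnegative amount afterwards. This guarantees
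\[
 \frac{\rho}{\rho+\alpha}\cdot\frac{P_i}{2}\ge\frac{P_i}{2}-\frac{P_i}{502},
\]
which is larger. So neither firm leaves $\mathcal C_d$ after any history.

It follows that always resetting to $P_i$ yields exactly $P_i/2$. A lower price
$p$ in $\mathcal C_d$, followed by equilibrium play, keeps the state in
$\mathcal C_d$ and yields at most $\{(1-r)p+rP_i\}/2<P_i/2$. The firm must
choose $P_i$. The entry event leads to $\mathcal C_d$, whose states are quiet,
and each clock rings almost surely. This proves Proposition~\ref{prop:slow}.

\end{document}
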